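\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\sinc}{sinc}

\title{A short proof of the pre-activation law in sinusoidal neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initializing a deep network well requires knowing how its pre-activations are
distributed. For sinusoidal networks (\texttt{SIREN}), Combette, Venaille and
Pustelnik showed that this distribution tends to a Gaussian whose variance is
given by the Lambert function, and they gave the speed of convergence in depth.
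Here we prove their theorem in about a page, from one inequality and one
identity. The inequality concerns the characteristic function of a single
neuron, and yields both the Gaussian limit and the variance recursion. The
identity recentres this recursion at the announced limit, and yields global
convergence together with both rates. No infinite-width theorem, classification
of fixed points or local stability analysis is needed. The variance of the
layer-wise Jacobian follows in a few lines. A separate argument shows that width
and depth may also tend to infinity at arbitrary relative speeds.
\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

Networks with sine activations \citep{sitzmann2020} are widely used to represent
signals with fine details. Their behaviour at large depth is sensitive to the
scales $c_w$ and $c_b$ of the initial weights and biases.
\citet[Theorem~3.1]{combette2025} determined the limiting pre-activation
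distribution for every pair $(c_w,c_b)$. Their formula for the gradient variance
and their initialization scheme both rest on this theorem.

A complete proof faces two difficulties: (i) the neurons of a layer are
dependent and the weights are not Gaussian, so the classical central limit
theorem cannot simply be applied layer after layer; (ii) the variance recursion
may have two fixed points, and one must show that it reaches the announced one,
at the announced speed, from a starting value that may be far away. In this
note, each difficulty is removed by an elementary property of the sine. For (i),
the relation $2\sin^2z=1-\cos 2z$ shows that a layer affects the variance of the
next one only through its empirical characteristic function at frequency $2$.
For (ii), the variance map is an affine function of an exponential, so it keeps
its form under translation.

\subsection{Related Work}

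\paragraph*{Sinusoidal networks.}
\citet{sitzmann2020} gave an approximate argument for Gaussian pre-activations.
The Lambert formula, the fixed-point equation behind it and the two rates are
taken from \citet{combette2025}, and we claim no novelty for them. The text of
their Appendix~A.1 was absent from the copy available to us, so our comparisons
refer to the rest of their paper and to the works below.

\paragraph*{Infinite width.}
The closest rigorous treatment of difficulty (i) is that of \citet{hanin2021},
which covers general activations and weights. It proves a law of large numbers
for all polynomially bounded layer averages under Gaussian weights, then changes
the weight distribution by a Lindeberg exchange. Quantitative versions use
Stein's method \citep{celli2026} or again the Lindeberg principle
\citep{giovagnini2026}. From \citet{lee2018} and \citet{hanin2021} we borrow the
idea of conditioning on the previous layer and following the conditional
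variance. Characteristic functions are used in this context by
\citet{bracale2021} and \citet{hanin2021}, and comparing them factor by factor
is the textbook proof of the central limit theorem \citep{durrett2019}.

\paragraph*{Variance recursion.}
Difficulty (ii) is usually treated in stages. Fixed points are located and
convergence is obtained by monotonicity and concavity (\citealp{poole2016}; see
\citealp{zaied2026}, for a recent case-by-case argument). The exponential rate
comes from a linearization \citep{schoenholz2017}, and the critical rate from a
higher-order expansion \citep{roberts2022}. \citet{combette2026} study the fixed
points for a class of activations containing the sine.

\paragraph*{Branching processes.}
Our recentred recursion is, up to scaling, the one obeyed by the survival
probabilities of a Poisson Galton--Watson process, and we borrow two devices
from that subject. Without bias, the recentring is the classical reduction of a
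supercritical process to a subcritical one \citep{athreya1972}. The comparison
with a fractional linear map is in the spirit of \citet{agresti1974}.

\subsection{Contributions}

\begin{itemize}
\item A self-contained proof of the pre-activation theorem, given in full in
Appendix~\ref{app:main}. The only limit theorem it uses is L\'evy's continuity
theorem.
\item Explicit bounds on the infinite-width variance, valid from the second
layer on. They show that convergence is slow only at the single point
$(c_w,c_b)=(\sqrt3,0)$.
\item Two complements, on which the main proof does not depend: a derivation of
the Jacobian variance, and an extension to simultaneous limits in width and
depth.
\end{itemize}

\section{Preliminaries}

\subsection{Architecture}

Fix an input $\boldsymbol{x}\in\mathbb{R}^{n_0}$. The pre-activations and
activations of a \texttt{SIREN} of width $N$ are
\begin{equation}\label{eq:network}
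\mathbf{z}_\ell=\mathbf{W}_\ell\mathbf{h}_{\ell-1}+\mathbf{b}_\ell,
\qquad \mathbf{h}_\ell=\sin(\mathbf{z}_\ell),
\qquad \mathbf{h}_0=\boldsymbol{x}.
\end{equation}
The law of a layer does not depend on the layers that follow it, so we define
$\mathbf{z}_\ell\in\mathbb{R}^N$ for all $\ell\ge1$. The output of a network of
depth $L$ consists of a fixed number of coordinates of $\mathbf{z}_L$, and the
limit $L\to\infty$ is the limit $\ell\to\infty$.

\subsection{Generalities on the Lambert function}\label{sec:lambert}

The function $u\mapsto ue^{-u}$ increases from $0$ to $1/e$ on $[0,1]$, and is
smaller than $1/e$ for every $u\neq1$. For $y\in(0,1/e]$, the equation
$ue^{-u}=y$ thus has exactly one solution in $(0,1]$. By definition of the
principal branch, this solution is $-\mathcal{W}_0(-y)$. We use nothing else
about $\mathcal{W}_0$.

\section{Weight initialization}

Let $c_w>0$ and $c_b,w_0\ge0$. Following \citet{combette2025}, all weights and
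biases are drawn independently, with entries
\begin{equation}\label{eq:init}
\mathbf{W}_1\sim\mathcal{U}\Bigl(-\frac{w_0}{n_0},\frac{w_0}{n_0}\Bigr),\qquad
\mathbf{W}_\ell\sim\mathcal{U}\Bigl(-\frac{c_w}{\sqrt N},\frac{c_w}{\sqrt N}\Bigr)
\quad(\ell\ge2),\qquad
\mathbf{b}_\ell\sim\mathcal{N}(0,c_b^2).
\end{equation}
(If $c_w=0$, then $\mathbf{z}_\ell=\mathbf{b}_\ell$ for $\ell\ge2$ and there is
nothing to prove.) We write
\[
a=\frac{c_w^2}{3},\qquad \varphi(q)=\frac{1-e^{-2q}}{2},\qquad
f(q)=c_b^2+a\,\varphi(q),
\]
and define a deterministic sequence, which does not depend on $N$, by
\begin{equation}\label{eq:recursion}
q_2=c_b^2+a\,\E\sin^2 z_{1,1},\qquad q_{\ell+1}=f(q_\ell).
\end{equation}

\subsection{Pre-activation distribution}

We now state the theorem of \citet{combette2025}. As usual in mean-field theory,
the width tends to infinity first, and the rates concern the infinite-width
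variances. Other ways of taking the limit are covered in
Section~\ref{sec:joint}. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Pre-activation distribution]\label{thm:main}
Consider the network \eqref{eq:network} initialized by \eqref{eq:init}, with
$c_b>0$ or $w_0\boldsymbol{x}\neq0$, and let
\begin{equation}\label{eq:sigma}
\sigma_a^2=c_b^2+\frac{c_w^2}{6}
+\frac12\mathcal{W}_0\Bigl(-\frac{c_w^2}{3}e^{-c_w^2/3-2c_b^2}\Bigr).
\end{equation}
\begin{enumerate}
\item[(i)] For all $\ell\ge2$ and $k\ge1$, as $N\to\infty$, the vector
$(z_{\ell,1},\dots,z_{\ell,k})$ converges in distribution to
$\mathcal{N}(0,q_\ell\mathbf{I}_k)$, and $\Var(z_{\ell,1})\to q_\ell$.
\item[(ii)] The number $\sigma_a^2$ is a fixed point of $f$. If
$(c_w,c_b)\neq(\sqrt3,0)$, there is $\rho\in(0,1)$ such that
\[
|q_\ell-\sigma_a^2|\le\rho^{\ell-2}\,|q_2-\sigma_a^2|\qquad(\ell\ge2).
\]
If $(c_w,c_b)=(\sqrt3,0)$, then $\sigma_a^2=0$ and $0<q_\ell\le1/(\ell-1)$.
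\end{enumerate}
In particular, as $N\to\infty$ and then $\ell\to\infty$, each pre-activation
converges in distribution to $\mathcal{N}(0,\sigma_a^2)$. Its variance converges
exponentially fast if $c_w\ne\sqrt3$, and at rate $\mathcal{O}(1/\ell)$ if
$c_w=\sqrt3$.
\end{theorem}

\begin{remark}
The condition ``$c_b>0$ or $w_0\boldsymbol{x}\neq0$'' is implicit in the
original statement. When it fails, every pre-activation is zero. Convergence to
$\mathcal{N}(0,\sigma_a^2)$ is then trivial for $c_w\le\sqrt3$, where
$\sigma_a^2=0$, and false for $c_w>\sqrt3$, where $\sigma_a^2>0$.
\end{remark}

\begin{remark}
The proof gives $\rho$ explicitly. If $q_2\ge\sigma_a^2$, it is
$f'(\sigma_a^2)=-\mathcal{W}_0(-ae^{-a-2c_b^2})$. Otherwise it is the
contraction ratio of the first step, $(\sigma_a^2-q_3)/(\sigma_a^2-q_2)$.
\end{remark}

\subsection{Gradient distribution}

The Jacobian of layer $\ell$ is
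$\mathbf{J}_\ell=\partial\mathbf{h}_\ell/\partial\mathbf{h}_{\ell-1}
=\mathrm{diag}(\cos\mathbf{z}_\ell)\,\mathbf{W}_\ell$. Its two factors are
dependent, but a single weight has little effect on $\mathbf{z}_\ell$. This is
enough to recover Theorem~3.2 of \citet{combette2025}; see
Appendix~\ref{app:jacobian}.

\begin{theorem}[Jacobian distribution]\label{thm:jacobian}
In the setting of Theorem~\ref{thm:main}, the entries of $\mathbf{J}_\ell$ are
centred for $\ell\ge2$, and
\[
\lim_{\ell\to\infty}\lim_{N\to\infty}N\,\Var(J_{\ell,ij})
=\frac{c_w^2}{6}\bigl(1+e^{-2\sigma_a^2}\bigr).
\]
\end{theorem}

\subsection{Order of the limits}\label{sec:joint}

For general Lipschitz activations, \citet{celli2026} obtains a Gaussian
approximation for depths up to order $(\log N)^{1/3}$, with improvements in
several special cases. For the sine at a single input, no relation between depth
and width is needed. This strengthening is proved in Appendix~\ref{app:joint}.

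\begin{proposition}\label{prop:joint}
In the setting of Theorem~\ref{thm:main}, as $\min(N,\ell)\to\infty$, the vector
$(z_{\ell,1},\dots,z_{\ell,k})$ converges in distribution to
$\mathcal{N}(0,\sigma_a^2\mathbf{I}_k)$, and $\Var(z_{\ell,1})\to\sigma_a^2$.
\end{proposition}

\section{Discussion, conclusion, perspectives}

The pre-activation theorem reduces to the inequality \eqref{eq:key1} and the
identity \eqref{eq:key2} below. The inequality is used at frequency $2$ to
propagate the variance, and at all frequencies to identify the limit law. It
replaces the general law of large numbers for layer averages and the exchange of
weight distributions. The identity turns the two-parameter map $f$ into
$\lambda\varphi$ with $\lambda\le1$. Since we prove convergence to
\eqref{eq:sigma} directly, we never have to solve the fixed-point equation, rule
out the other real branch of the Lambert function, or pass from local to global
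attraction.

This economy is specific to the sine, and the general theorems cited above
remain necessary for other activations. Like the original theorem, our statement
concerns one input at a time. Products of sines are again sums of cosines, so
the first step should adapt to several inputs. The behaviour of their
correlations at large depth is a separate question \citep{combette2026}.

\clearpage
\appendix
\section{Mathematical Appendix}

\subsection{Pre-activation distribution: proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{(i) Large width.}
Fix $\ell\ge2$ and condition on the first $\ell-1$ layers. The coordinates of
$\mathbf{z}_\ell$ are then i.i.d.\ and centred, with variance and characteristic
function
\[
Q_\ell=c_b^2+\frac aN\sum_{j=1}^N\sin^2z_{\ell-1,j},\qquad
\chi_\ell(t)=e^{-c_b^2t^2/2}\prod_{j=1}^N\sinc u_j,
\]
where $\sinc u=(\sin u)/u$ and $u_j=c_wt\sin(z_{\ell-1,j})/\sqrt N$. Replacing
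each $\sinc u_j$ by $e^{-u_j^2/6}$ turns $\chi_\ell(t)$ into $e^{-Q_\ell t^2/2}$.
Both $\sinc u$ and $e^{-u^2/6}$ have modulus at most $1$, and by Taylor's
formula both lie between $1-u^2/6$ and $1-u^2/6+u^4/72$. Replacing the factors
one at a time therefore gives
\begin{equation}\label{eq:key1}
\boxed{\;\bigl|\chi_\ell(t)-e^{-Q_\ell t^2/2}\bigr|
\le\frac1{72}\sum_{j=1}^Nu_j^4\le\frac{a^2t^4}{8N}.\;}
\end{equation}

Since $2\sin^2z=1-\cos2z$, the conditional mean of $Q_{\ell+1}$ is
$c_b^2+a(1-\chi_\ell(2))/2$. By \eqref{eq:key1}, this is within $a^3/N$ of
$f(Q_\ell)$. The conditional variance of $Q_{\ell+1}$ is at most $a^2/N$,
because the $\sin^2z_{\ell,j}$ are conditionally independent and lie in $[0,1]$.
Hence
\begin{equation}\label{eq:step}
\E\,|Q_{\ell+1}-f(Q_\ell)|\le\varepsilon_N:=\frac{a}{\sqrt N}+\frac{a^3}{N}.
\end{equation}
The coordinates of $\mathbf{z}_1$ are i.i.d., so likewise
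$\E|Q_2-q_2|\le a/\sqrt N$. As $f$ is $a$-Lipschitz on $[0,\infty)$,
\eqref{eq:step} and induction on $\ell$ give $\E|Q_\ell-q_\ell|\to0$ as
$N\to\infty$. Thus $\Var(z_{\ell,1})=\E Q_\ell\to q_\ell$. Using \eqref{eq:key1}
again, the characteristic function of $(z_{\ell,1},\dots,z_{\ell,k})$ at
$\boldsymbol{t}\in\mathbb{R}^k$ is
\begin{equation}\label{eq:levy}
\E\prod_{j=1}^k\chi_\ell(t_j)
=\E\,e^{-Q_\ell\|\boldsymbol{t}\|^2/2}+\mathcal{O}(1/N).
\end{equation}
This tends to $e^{-q_\ell\|\boldsymbol{t}\|^2/2}$, and L\'evy's continuity
theorem proves (i).

\medskip\noindent\textbf{(ii) Large depth.}
We have $q_2>0$, since either $c_b>0$ or $z_{1,1}$ has a density. Let
$\lambda\in(0,1]$ solve $\lambda e^{-\lambda}=ae^{-a-2c_b^2}$. By
Section~\ref{sec:lambert}, $\lambda$ exists, and it equals $1$ exactly when
$(a,c_b)=(1,0)$. Definition \eqref{eq:sigma} reads
$\sigma_a^2=c_b^2+(a-\lambda)/2$, whence $ae^{-2\sigma_a^2}=\lambda$. For every
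real $d$ it follows that
\begin{equation}\label{eq:key2}
\boxed{\;f(\sigma_a^2+d)=c_b^2+\frac a2-\frac\lambda2e^{-2d}
=\sigma_a^2+\lambda\varphi(d).\;}
\end{equation}
So $\sigma_a^2$ is a fixed point, and the error $d_\ell=q_\ell-\sigma_a^2$
satisfies $d_{\ell+1}=\lambda\varphi(d_\ell)$. In particular $d_\ell$ has
constant sign, and vanishes identically if $d_2=0$.

\begin{itemize}
\item \emph{Case $d_2>0$.} For $d>0$ we have
$\varphi(d)=\dfrac{\tanh d}{1+\tanh d}\le\dfrac{d}{1+d}$. Therefore
\[
d_{\ell+1}\le\lambda d_\ell\qquad\text{and}\qquad
\frac1{d_{\ell+1}}\ge\frac1{d_\ell}+1.
\]
If $\lambda<1$, the first inequality gives the claim with $\rho=\lambda$. If
$\lambda=1$, then $\sigma_a^2=0$ and $d_2=q_2\le1$, so the second gives
$q_\ell\le1/(\ell-1)$.

\item \emph{Case $d_2<0$.} As $q_2>0$, we have $-\sigma_a^2<d_2<0$, which
excludes $\lambda=1$. The ratio
\[
r(d)=\frac{\lambda\varphi(d)}{d}=\lambda\int_0^1e^{-2sd}\,\mathrm{d}s
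\]
is positive and strictly decreasing. Taking $d=-\sigma_a^2$ in \eqref{eq:key2}
gives $r(-\sigma_a^2)=1-c_b^2/\sigma_a^2\le1$, so $\rho:=r(d_2)<1$. By
induction, $d_2\le d_\ell<0$ and
$|d_{\ell+1}|=r(d_\ell)|d_\ell|\le\rho|d_\ell|$.
\end{itemize}
This proves (ii). Finally, $q_\ell\to\sigma_a^2$ shows that $\sigma_a^2\ge0$ and
that $\mathcal{N}(0,q_\ell)$ converges to $\mathcal{N}(0,\sigma_a^2)$.
\hfill$\square$

\subsection{Gradient distribution: proof of Theorem~\ref{thm:jacobian}}
\label{app:jacobian}

Write $W=W_{\ell,ij}$ and $z=z_{\ell,i}$, so that $J_{\ell,ij}=W\cos z$.
Changing the sign of $(\mathbf{W}_\ell,\mathbf{b}_\ell)$ preserves the law of
the parameters and changes the sign of $W\cos z$, which is therefore centred.
The variable $z'=z-Wh_{\ell-1,j}$ is independent of $W$, and
$|\cos^2z-\cos^2z'|\le c_w/\sqrt N$. Since $N\,\E W^2=a$,
\[
N\,\Var(J_{\ell,ij})=a\,\E\cos^2z'+\mathcal{O}(N^{-1/2})
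=\frac a2\bigl(1+\E\cos2z\bigr)+\mathcal{O}(N^{-1/2}).
\]
By Theorem~\ref{thm:main}, $\E\cos2z$ tends to $e^{-2q_\ell}$ as $N\to\infty$,
and then to $e^{-2\sigma_a^2}$ as $\ell\to\infty$. \hfill$\square$

\subsection{Order of the limits: proof of Proposition~\ref{prop:joint}}
\label{app:joint}

\textbf{Reduction to a lower bound on $Q_\ell$.}
The error in \eqref{eq:levy} is uniform in $\ell$, so it suffices to show that
$\E|Q_\ell-\sigma_a^2|\to0$ as $\min(N,\ell)\to\infty$. Put $M=a+c_b^2$. The
interval $[0,M]$ contains $\sigma_a^2$ and every $Q_\ell$, and $f$ is an
increasing map of this interval into itself. Let $f^p$ denote its $p$-th
iterate. Applying \eqref{eq:step} to the last $p$ layers gives, for $m\ge2$ and
$\delta\in[0,M]$,
\[
\E|Q_{m+p}-\sigma_a^2|\le\varepsilon_N\sum_{j=0}^{p-1}a^j
+\max_{q\in\{\delta,M\}}|f^p(q)-\sigma_a^2|+M\,\Prob(Q_m<\delta).
\]
Let $N,m\to\infty$, and then $p\to\infty$. The argument for
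Theorem~\ref{thm:main}(ii) shows that $f^p(q)\to\sigma_a^2$ for every $q>0$. If
$c_b>0$, we conclude by taking $\delta=c_b^2$. If $c_b=0$ and $a\le1$, then
$\sigma_a^2=0=f(0)$ and we take $\delta=0$. In the remaining case, $c_b=0$ and
$a>1$, it is enough to prove
\begin{equation}\label{eq:tight}
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_{m\ge2}\ \Prob(Q_m<\delta)=0.
\end{equation}

Assume from now on that $c_b=0$ and $a>1$. Let $\E'$ and $\Prob'$ denote
conditioning on the first $\ell-1$ layers, on the event $Q:=Q_\ell>0$. Put
$Y_j=a\sin^2(z_{\ell,j})/Q$, so that $R=Q_{\ell+1}/Q$ is the mean of
$Y_1,\dots,Y_N$. Constants $C$ depend only on $a$.

\medskip\noindent\textbf{A negative moment of $R$.}
The function $1/\sin^2u-1/u^2$ is positive, tends to $1/3$ at $0$, and is at
least $3/4$ for $|u|\ge2$. It is thus bounded below by some $c>0$, which means
that $\sinc^2u\le1/(1+cu^2)$. As $\sum_ju_j^2=3t^2Q$, we get
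\[
|\chi_\ell(t)|\le(1+3ct^2Q)^{-1/2}\le C\,(t^2Q)^{-1/4}.
\]
We now use the smoothing method of \citet{esseen1966}, on the circle. The
normalized Fej\'er kernel
\[
\Bigl(\frac{\sin nz}{n\sin z}\Bigr)^2
=\frac1n\sum_{|j|<n}\Bigl(1-\frac{|j|}{n}\Bigr)e^{2\mathrm{i}jz}
\]
is at least $4/\pi^2$ when $|\sin z|\le1/n$, because $z$ is then within
$\pi/(2n)$ of $\pi\mathbb{Z}$. Taking expectations and using $Q\le a$,
\[
\Prob'\bigl(|\sin z_{\ell,1}|\le1/n\bigr)
\le\frac{\pi^2}{4n}\sum_{|j|<n}|\chi_\ell(2j)|\le C\,(n^2Q)^{-1/4}.
\]
For $0<y\le1$, the choice $n=\lfloor\sqrt{a/(yQ)}\rfloor\ge1$ gives
$\Prob'(Y_1\le y)\le Cy^{1/4}$, and this bound is trivial for $y>1$. The mean of
nine distinct $Y_j$ is therefore at most $y$ with probability at most
$\Prob'(Y_1\le9y)^9\le Cy^{9/4}$. Since $9/4>2$, its inverse square has
expectation at most $C$. For $N\ge9$, $R$ is the average of all such means, so
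convexity gives $\E'R^{-2}\le C$.

\medskip\noindent\textbf{Proof of \eqref{eq:tight}.}
Let $\mu=f(Q)/Q$, which is at least $f(a)/a>0$. At $t=2$ we have
$\sum_ju_j^4\le CQ/N$, so the first inequality in \eqref{eq:key1} gives
$|\E'R-\mu|\le C/N$. The uniform law has kurtosis less than $3$, so
$\E'z_{\ell,1}^4\le3Q^2$, and the conditional variance of $R$ is at most
$3a^2/N$. By the Cauchy--Schwarz inequality,
\[
\E'\Bigl|\frac1R-\frac1\mu\Bigr|
\le\frac1\mu\bigl(\E'R^{-2}\bigr)^{1/2}\bigl(\E'(R-\mu)^2\bigr)^{1/2}
\le\frac{C}{\sqrt N}.
\]
Divide by $Q$ and use $1/\varphi(q)=2+2/(e^{2q}-1)\le2+1/q$ to obtain
\[
\E'\frac1{Q_{\ell+1}}\le\Bigl(\frac1a+\frac C{\sqrt N}\Bigr)\frac1{Q_\ell}+2.
\]
For large $N$, the factor in parentheses is at most $\gamma=(1+1/a)/2<1$. Let
$A=\{Q_2\ge q_2/2\}$. By induction on $m\ge2$, $Q_m>0$ almost surely on $A$, and
\[
\E\bigl[Q_m^{-1};A\bigr]\le K:=\max\Bigl(\frac2{q_2},\frac2{1-\gamma}\Bigr).
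\]
Markov's inequality gives $\Prob(Q_m<\delta)\le\Prob(A^c)+K\delta$. Since
$\E|Q_2-q_2|\to0$, we have $\Prob(A^c)\to0$, and \eqref{eq:tight} follows.
\hfill$\square$

\end{document}
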